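\documentclass[12pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{asum}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{A Direct Proof of the Equation Linking WAIC and WBIC,\\
with a Correction for the Multiplicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The information criteria WAIC and WBIC evaluate singular statistical models through posterior distributions at two different temperatures.
Hayashi, Kutsuna, and Takamuku stated an equation that relates their expectations up to $o(1)$, and derived it from the stochastic expansions of singular learning theory.
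In this paper, we give a direct proof that does not use those expansions.
Its only input from singularity theory is the classical expansion of a deterministic Laplace integral.
Differentiating that expansion gives the sum of the two Gibbs losses, and deleting one observation gives their difference.
The proof also shows that the published equation omits the constant $m-1$, where $m$ is the multiplicity of the real log canonical threshold.
We prove the corrected equation under the original assumptions, for every inverse temperature.
The published form is true when $m=1$ and false when $m\ge2$.
\end{abstract}

\section{Introduction}\label{sec_intro}

Mixture models, neural networks, and many other statistical models are singular: their parameters are not identifiable, and their posterior distributions are not approximately normal~\cite{WatanabeBook}.
For such models, Watanabe introduced the Widely Applicable Information Criterion (WAIC)~\cite{WatanabeAIC}, which estimates the generalization loss, and the Widely Applicable Bayesian Information Criterion (WBIC)~\cite{WatanabeBIC}, which estimates the free energy.

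Let $X,X_1,\ldots,X_n$ be independent with density $q(x)$, and let $\E$ denote expectation over them.
Consider a model $p(x|w)$ and a prior $\varphi(w)$ on $\W\subset\mathbb{R}^d$. Put
\begin{align}
L(w)=-\E[\log p(X|w)],\qquad L_n(w)=-\frac1n\sum_{i=1}^n\log p(X_i|w),
\end{align}
and let $w_0$ minimize $L$ on $\W$.
The posterior at inverse temperature $\beta>0$ is proportional to $e^{-n\beta L_n(w)}\varphi(w)$; its mean and variance are written $\E_w^\beta$ and $\mathbb{V}_w^\beta$.
The training loss and the functional variance are
\begin{align}
T_n(\beta)=-\frac1n\sum_{i=1}^n\log\E_w^\beta[p(X_i|w)],\qquad
V_n(\beta)=\sum_{i=1}^n\mathbb{V}_w^\beta[\log p(X_i|w)],
\end{align}
and WAIC and WBIC are, respectively,
\begin{align}
\hat G_n(\beta)=T_n(\beta)+\frac{\beta V_n(\beta)}{n},\qquad
\hat F_n=\E_w^{1/\log n}[nL_n(w)].
\end{align}

Hayashi, Kutsuna, and Takamuku~\cite[Theorem~3.1]{HKT} stated that
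\begin{align}\label{eq_published}
n\E[\hat G_n(\beta)]=\E[\hat F_n]-\lambda\Bigl(\log n-\frac1\beta\Bigr)
+\nu\Bigl(\frac1{\log n}\Bigr)+\nu(\beta)\Bigl(1-\frac1\beta\Bigr)+o(1),
\end{align}
where $\lambda$ is the real log canonical threshold (RLCT) and $\nu$ is the singular fluctuation.
Their derivation, like Imai's earlier formula for $\E[\hat F_n]$~\cite{Imai}, substitutes $\beta=1/\log n$ into Watanabe's expansion of the Gibbs training loss~\cite{WatanabeBook,WatanabeEoS}.
That expansion carries the difficulty of the result.
Its proof constructs an empirical process on a resolution of singularities, passes to a Gaussian limit and a renormalized posterior, and integrates by parts over the Gaussian process.
Moreover, it is a theorem for fixed $\beta$, and its remainder need not be small at $\beta=1/\log n$.

This study replaces that machinery with a single argument that covers both temperatures.
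The argument shows that the right-hand side of Eq.~\eqref{eq_published} needs the additional term $m-1$, where $m$ is the multiplicity of the RLCT.
Thus Eq.~\eqref{eq_published} is false in general.
We prove it as printed when $m=1$, and with the correct constant for every $m$.

Section~\ref{sec_slt} gives the definitions and the theorem on Laplace integrals that we quote.
The main theorem is stated in Section~\ref{sec_main} and proved in Section~\ref{sec_proof}.
Section~\ref{sec_discuss} contains a counterexample to Eq.~\eqref{eq_published} and a comparison with earlier work, and Section~\ref{sec_conc} is the conclusion.

\section{Singular Learning Theory and Laplace Integrals}\label{sec_slt}

Write
\begin{align}
f(x,w)=\log\frac{p(x|w_0)}{p(x|w)},\qquad K(w)=\E[f(X,w)],\qquad K_n(w)=\frac1n\sum_{i=1}^nf(X_i,w).
\end{align}
Then $L=L(w_0)+K$, $L_n=L_n(w_0)+K_n$, and $K\ge0$ on $\W$.

\begin{defi}[Real Log Canonical Threshold]
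Let $-\lambda$ be the largest pole of the meromorphic continuation of $\zeta(z)=\int_\W K(w)^z\varphi(w)\,dw$, and let $m$ be its order.
We call $\lambda$ the RLCT and $m$ its multiplicity.
\end{defi}

\begin{defi}[Singular Fluctuation]\label{def_nu}
Put $\nu_n(\beta)=\frac\beta2\E[V_n(\beta)]$.
The singular fluctuation is $\nu(\beta)=\lim_{n\to\infty}\nu_n(\beta)$.
\end{defi}

The existence of this limit is part of the definition in~\cite{HKT}.
For completeness, Proposition~\ref{prop_nu} derives it from our lemmas.

\begin{defi}[Gibbs Loss]
The Gibbs generalization and training losses are $G'_n(\beta)=\E_w^\beta[L(w)]$ and $T'_n(\beta)=\E_w^\beta[L_n(w)]$.
In particular, $\hat F_n=nT'_n(1/\log n)$.
\end{defi}

We quote the following classical theorem, which involves no data.

\begin{thm}[Expansion of Laplace Integrals~{\cite[Theorem~2.10]{Lin}}]\label{thm_laplace}
Let $\W$ be a compact set defined by finitely many analytic inequalities.
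Let $K$ be analytic near $\W$, positive almost everywhere on $\W$, and have minimum $0$ on $\W$.
Let $\varphi\ge0$ be the product of an analytic function and a positive $C^\infty$ function.
For every positive $C^\infty$ function $\psi$, there is an asymptotic expansion
\begin{align}\label{eq_laplace}
Z_\psi(t):=\int_\W\psi\,e^{-tK}\varphi\,dw\sim\sum_\alpha t^{-\alpha}P_\alpha(\log t)\qquad(t\to\infty),
\end{align}
where the $P_\alpha$ are polynomials and $\alpha$ runs over a set of positive numbers with no finite accumulation point.
The leading term of $Z:=Z_1$ is a positive multiple of $t^{-\lambda}(\log t)^{m-1}$.
\end{thm}

\begin{rem}\label{rem_diff}
Writing $\psi=(\psi+c)-c$ with $c$ large extends Eq.~\eqref{eq_laplace} to all $C^\infty$ functions $\psi$.
The expansion may also be differentiated term by term.
Indeed, $-Z_\psi'=Z_{\psi K}$ has an expansion of the same kind, and integrating it over $(t,\infty)$ gives that of $Z_\psi$.
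\end{rem}

\section{Main Theorem}\label{sec_main}

Our assumptions are those of~\cite{HKT,WatanabeBIC}.

\begin{asum}[Fundamental Conditions (FC)]\leavevmode
\begin{enumerate}
\item $\W$ is compact, has interior points, and is defined by finitely many analytic inequalities.
\item $\varphi=\varphi_1\varphi_2$ with $\varphi_1\ge0$ analytic and $\varphi_2>0$ of class $C^\infty$.
\item For some $s\ge6$, $w\mapsto f(\cdot,w)$ is an analytic map from a neighborhood of $\W$ into $L^s(q)$.
\item For some $\varepsilon,c>0$, every $w\in\W$ with $K(w)\le\varepsilon$ satisfies $K(w)\ge c\,\E[f(X,w)^2]$.
\end{enumerate}
\end{asum}

\begin{rem}
We keep the standing conventions of the theory: $L(w_0)$ is finite, $K>0$ almost everywhere, and $\zeta$ has a pole.
The true distribution need not be realizable.
\end{rem}

\begin{thm}[Main Theorem]\label{thm_main}
Under FC, for every fixed $\beta>0$,
\begin{align}\label{eq_main}
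n\E[\hat G_n(\beta)]=\E[\hat F_n]-\lambda\Bigl(\log n-\frac1\beta\Bigr)+(m-1)
+\nu\Bigl(\frac1{\log n}\Bigr)+\nu(\beta)\Bigl(1-\frac1\beta\Bigr)+o(1).
\end{align}
In particular, Eq.~\eqref{eq_published} holds if and only if $m=1$.
Both statements remain true if $\nu(1/\log n)$ is read as the finite-sample quantity $\nu_n(1/\log n)$.
\end{thm}

\section{Proof of the Main Theorem}\label{sec_proof}

\subsection{Preliminaries}

We first write the likelihood in a form that places every posterior in one exponential family.
The inner product and norm of the real Hilbert space $\ell^2$ are denoted by a dot and by $\|\cdot\|$.

\begin{lem}\label{lem_factor}
There are an $\ell^2$-valued function $a(x)$ with $\E\|a(X)\|^6<\infty$ and a $C^\infty$ map $g:\mathbb{R}^d\to\ell^2$ such that, for every $w\in\W$,
\begin{align}
f(X,w)=a(X)\cdot g(w)\quad\text{almost surely},\qquad\|g(w)\|^2\le K(w).
\end{align}
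\end{lem}

\begin{proof}
We first work near a point of $\W$, taken as the origin.
After a dilation, FC~3 gives $f(x,w)=\sum_\alpha a_\alpha(x)w^\alpha$ on $(-1,1)^d$ with $\sum_\alpha\|a_\alpha\|_{L^6}<\infty$.
Hence $a=(a_\alpha)_\alpha$ satisfies $\E\|a(X)\|^6<\infty$.
Define $A:\ell^2\to L^2(q)$ by $A\theta=a\cdot\theta$, and let $g(w)$ be the orthogonal projection of $(w^\alpha)_\alpha$ onto $H=(\ker A)^\perp$.
Then $g$ is analytic and $Ag(w)=f(\cdot,w)$.

The ring of convergent power series is Noetherian, so the ideal generated by the functions $\theta\cdot g$, $\theta\in H$, is generated by finitely many of them, say $\theta_j\cdot g$.
Put $S=\sum_j|\theta_j\cdot g|$.
For each $\theta\in H$ we then have $\theta\cdot g(w)=O(S(w))$ as $w\to0$.
It follows that $\|g\|\le C_0S$ near $0$ for some $C_0>0$.
Otherwise there would be $w_k\to0$ with $\|g(w_k)\|>kS(w_k)$, and the vectors $kg(w_k)/\|g(w_k)\|$ would be weakly bounded but unbounded, contrary to the uniform boundedness principle.

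The range of $A^*$ is dense in $H$, so we can choose $u_j\in L^2(q)$ with $\sum_j\|\theta_j-A^*u_j\|\le1/(2C_0)$.
Then, near $0$,
\begin{align}
\|g(w)\|\le C_0\sum_j\|u_j\|_{L^2}\|f(\cdot,w)\|_{L^2}+\tfrac12\|g(w)\|.
\end{align}
By FC~4 and compactness, $\|f(\cdot,w)\|_{L^2}^2=O(K(w))$ on all of $\W$.
Thus $\|g\|^2=O(K)$ on $\W$ near $0$.

Finally, cover $\W$ by finitely many such neighborhoods, with pairs $(a^{(l)},g^{(l)})$ and a smooth partition of unity $(\chi_l)$.
Take $a=M(a^{(l)})_l$ and $g=M^{-1}(\chi_lg^{(l)})_l$ for a large constant $M$.
\end{proof}

For $t\ge2$ and $\theta\in\ell^2$, put
\begin{align}
r=\sqrt{tK},\qquad h_\theta=\sqrt t\,\theta\cdot g,\qquad\lambda_t=\lambda-\frac{m-1}{\log t}.
\end{align}
Note that $|h_\theta|\le\|\theta\|r$.
Let $\av{\cdot}_\theta$, $\Var_\theta$, and $\Cov_\theta$ refer to the probability density on $\W$ proportional to $e^{-tK+h_\theta}\varphi$.
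The constants below do not depend on $t$ or $\theta$.

\begin{lem}\label{lem_moment}
For every integer $k\ge1$,
\begin{align}
\av{e^{r^2/2}}_0\le C,\qquad\av{e^{h_\theta}}_0\ge e^{-C\|\theta\|},\qquad\av{r^k}_\theta\le C_k(1+\|\theta\|)^k.
\end{align}
\end{lem}

\begin{proof}
The first average is $Z(t/2)/Z(t)$, which is bounded by Theorem~\ref{thm_laplace}.
Hence $\av r_0\le C$, and Jensen's inequality gives the second bound.
Since $h_\theta\le\|\theta\|^2+r^2/4$, these two bounds give $\av{e^{r^2/4}}_\theta\le e^N$ with $N=C(1+\|\theta\|)^2$.
So the event $r^2/4>N+u$ has probability at most $e^{-u}$, and the third bound follows.
\end{proof}

\begin{lem}\label{lem_poly}
Fix $j\ge0$ and $\theta_1,\ldots,\theta_j\in\ell^2$.
As $t\to\infty$, the moment $\av{h_{\theta_1}\cdots h_{\theta_j}}_0$ converges, and
\begin{align}
M_{j,t}(\theta_1,\ldots,\theta_j):=\bigl\langle(tK-\tfrac j2-\lambda_t)\,h_{\theta_1}\cdots h_{\theta_j}\bigr\rangle_0=O\bigl((\log t)^{-2}\bigr).
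\end{align}
\end{lem}

\begin{proof}
The moment equals $I(t)/Z(t)$, where $I(t)=t^{j/2}Z_\psi(t)$ and $\psi=\prod_i(\theta_i\cdot g)$.
It is bounded by Lemma~\ref{lem_moment}, so the expansion of $I$ has no term of larger order than $Z$.
That is,
\begin{align}
I(t)=t^{-\lambda}P(\log t)+O(t^{-\lambda-\delta}),\qquad\deg P\le m-1,\quad\delta>0,
\end{align}
where $P$ may be zero. Hence $I/Z$ converges.
Differentiating under the integral on one side, and by Remark~\ref{rem_diff} on the other, we get
\begin{align}
-Z(t)M_{j,t}=tI'(t)+\lambda_tI(t)
=t^{-\lambda}\Bigl(P'(\log t)-\frac{m-1}{\log t}P(\log t)\Bigr)+O(t^{-\lambda-\delta}).
\end{align}
The terms in $(\log t)^{m-2}$ cancel, which leaves $O(t^{-\lambda}(\log t)^{m-3})$.
\end{proof}

Summing over $j$ gives the key estimate.

\begin{lem}\label{lem_sum}
For every $\eta>0$ there is a constant $C_\eta$ such that, for all $t\ge2$ and $\theta\in\ell^2$,
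\begin{align}
\bigl|\av{tK-\tfrac12h_\theta}_\theta-\lambda_t\bigr|\le\frac{C_\eta}{(\log t)^2}+\eta\|\theta\|^3.
\end{align}
\end{lem}

\begin{proof}
Put $D=\av{tK-\frac12h_\theta}_\theta-\lambda_t$ and $y=\|\theta\|$.
Lemma~\ref{lem_moment} gives $|D|\le C(1+y)^2$, which is at most $\eta y^3$ once $y$ exceeds some $Y=Y(\eta)$.
Suppose that $y\le Y$.
Expanding $e^h=\sum_jh^j/j!$ and $he^h=\sum_jjh^j/j!$, we obtain
\begin{align}
D\,\av{e^{h_\theta}}_0=\sum_{j\ge0}\frac{M_{j,t}(\theta,\ldots,\theta)}{j!}.
\end{align}
We bound the $j$-th term in two ways.
By Lemma~\ref{lem_poly}, the continuous multilinear forms $(\log t)^2M_{j,t}$, $t\ge2$, are pointwise bounded.
The uniform boundedness principle, applied in each variable, therefore bounds the term by $C_jy^j/(\log t)^2$.
Also, Lemma~\ref{lem_moment} gives $\av{r^{2j}}_0\le C2^jj!$, so the Cauchy--Schwarz inequality bounds the term by
$C(1+j)y^j\sqrt{2^j/j!}\le C'(2y)^j/\sqrt{j!}$.
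Consequently, for any $J\ge2$,
\begin{align}
|D|\le\frac{e^{CY}}{(\log t)^2}\sum_{j\le J}C_jY^j+y^3\,C'e^{CY}\sum_{j>J}\frac{2^jY^{j-3}}{\sqrt{j!}}.
\end{align}
Choose $J$ so that the coefficient of $y^3$ is at most $\eta$.
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Fix $B\ge1$.
All estimates up to Eq.~\eqref{eq_v} are uniform in $1/\log n\le\beta\le B$.
Put
\begin{align}
t=n\beta,\qquad\xi_n=\frac1{\sqrt n}\sum_{i=1}^n\bigl(\E[a(X)]-a(X_i)\bigr),\qquad\theta_*=\sqrt\beta\,\xi_n.
\end{align}
By Lemma~\ref{lem_factor} and Fubini's theorem, almost surely $h_{\theta_*}=t(K-K_n)$ for almost every $w$.
Hence $\E_w^\beta[\cdot]=\av{\cdot}_{\theta_*}$.

The variable $R=1+\|\xi_n\|+\|a(X_1)\|$ satisfies $\E[R^6]\le C$.
Indeed, in the expansion of $n^3(\xi_n\cdot\xi_n)^3$, every term in which some index occurs exactly once has mean zero.
The remaining $O(n^3)$ terms have bounded means by H\"older's inequality.

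\medskip\noindent\emph{Step 1: the sum of the Gibbs losses.}
We have $tK-\frac12h_{\theta_*}=\frac t2(K+K_n)$.
Apply Lemma~\ref{lem_sum}, divide by $\beta$, and take expectations.
The resulting error is at most $C_\eta/(\beta(\log t)^2)+C\eta\sqrt\beta$.
Since $\beta(\log t)^2\to\infty$ and $\eta$ is arbitrary,
\begin{align}\label{eq_sum}
\frac n2\E[G'_n(\beta)+T'_n(\beta)]=nL(w_0)+\frac{\lambda_t}{\beta}+o(1).
\end{align}

\medskip\noindent\emph{Step 2: the differences of the losses.}
Write $f_1=f(X_1,\cdot)$, and let $\kappa_\theta(\phi_1,\phi_2,\phi_3)=\av{\prod_i(\phi_i-\av{\phi_i}_\theta)}_\theta$ be the third cumulant.
Each of $f_1$, $K-f_1$, and $\xi_n\cdot g$ is at most $CR\sqrt K$ in absolute value.
For $\phi_i$ chosen among these functions and $\|\theta\|\le CR$, H\"older's inequality and Lemma~\ref{lem_moment} give
\begin{align}\label{eq_cum}
|\kappa_\theta(\phi_1,\phi_2,\phi_3)|+|\Cov_\theta(K,f_1)|\le CR^3\av{K^{3/2}}_\theta\le CR^6t^{-3/2}.
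\end{align}

Reweighting the posterior by $e^{uf_1}$ changes $\theta_*$ to $\theta(u)=\theta_*+ua(X_1)/\sqrt t$, so Eq.~\eqref{eq_cum} applies for $-1\le u\le\beta$.
The first two derivatives of $\av\phi_{\theta(u)}$ in $u$ are $\Cov_{\theta(u)}(\phi,f_1)$ and $\kappa_{\theta(u)}(\phi,f_1,f_1)$, and the derivative of $\log\av{e^{uf_1}}_{\theta_*}$ is $\av{f_1}_{\theta(u)}$.
Taylor's theorem at $u=0$ therefore gives
\begin{align}
\av{K-f_1}_{\theta(\beta)}&=\av{K-f_1}_{\theta_*}-\beta\Var_{\theta_*}(f_1)+O(\beta R^6t^{-3/2}),\label{eq_loo}\\
-\log\av{e^{-f_1}}_{\theta_*}&=\av{f_1}_{\theta_*}-\tfrac12\Var_{\theta_*}(f_1)+O(R^6t^{-3/2}).
\end{align}
Now $\av{\cdot}_{\theta(\beta)}$ is the posterior with $X_1$ deleted.
It is independent of $X_1$, so the left-hand side of Eq.~\eqref{eq_loo} has mean zero.
Take expectations in both equations and multiply by $n$.
Since the observations are exchangeable and $nt^{-3/2}\to0$,
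\begin{align}
\frac n2\E[G'_n(\beta)-T'_n(\beta)]&=\nu_n(\beta)+o(1),\label{eq_diff}\\
n\E[T'_n(\beta)-T_n(\beta)]&=\nu_n(\beta)/\beta+o(1).\label{eq_bayes}
\end{align}

\medskip\noindent\emph{Step 3: the singular fluctuation for small $\beta$.}
We have $\nu_n(\beta)=\frac t2\E[\Var_{\theta_*}(f_1)]$, and the derivative of $\Var_{u\xi_n}(f_1)$ in $u$ is $\sqrt t\,\kappa_{u\xi_n}(f_1,f_1,\xi_n\cdot g)$.
Integrating over $0\le u\le\sqrt\beta$ and using Eq.~\eqref{eq_cum}, we get
\begin{align}\label{eq_v}
|\nu_n(\beta)-v(t)|\le C\sqrt\beta,\qquad v(t):=\tfrac12\E[\Var_0(h_{a(X)})].
\end{align}
The last variance is at most $C\|a(X)\|^2$, and it converges as $t\to\infty$ by Lemma~\ref{lem_poly}.
Hence $v(t)$ has a finite limit $\nu_0$.
Letting $n\to\infty$ in Eq.~\eqref{eq_v} with $\beta$ fixed gives $|\nu(\beta)-\nu_0|\le C\sqrt\beta$.
Taking $\beta=1/\log n$ instead gives $\nu_n(1/\log n)\to\nu_0$.
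Therefore
\begin{align}\label{eq_nu}
\nu_n(1/\log n)=\nu(1/\log n)+o(1).
\end{align}

\medskip\noindent\emph{Step 4: conclusion.}
Subtracting Eq.~\eqref{eq_diff} from Eq.~\eqref{eq_sum} gives, uniformly in $1/\log n\le\beta\le B$,
\begin{align}\label{eq_gibbs}
n\E[T'_n(\beta)]=nL(w_0)+\frac\lambda\beta-\frac{m-1}{\beta\log(n\beta)}-\nu_n(\beta)+o(1).
\end{align}
For fixed $\beta$, the term containing $m-1$ tends to zero.
By Eq.~\eqref{eq_bayes} and $\beta\E[V_n(\beta)]=2\nu_n(\beta)$,
\begin{align}\label{eq_waic}
n\E[\hat G_n(\beta)]=nL(w_0)+\frac\lambda\beta+\nu(\beta)\Bigl(1-\frac1\beta\Bigr)+o(1).
\end{align}
For $\beta=1/\log n$, we have $\beta\log(n\beta)\to1$. By Eq.~\eqref{eq_nu},
\begin{align}\label{eq_wbic}
\E[\hat F_n]=nL(w_0)+\lambda\log n-(m-1)-\nu\Bigl(\frac1{\log n}\Bigr)+o(1).
\end{align}
The difference of Eqs.~\eqref{eq_waic} and~\eqref{eq_wbic} is Eq.~\eqref{eq_main}.
The last assertion of the theorem follows from Eq.~\eqref{eq_nu}.
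\end{proof}

\section{Discussion}\label{sec_discuss}

We comment on the new constant, on the definition of $\nu$, and on the origins of the method.

\subsection{On the Multiplicity Term}

Eq.~\eqref{eq_gibbs} shows why the substitution in~\cite[Lemma~4.2]{HKT} loses a constant.
The term $(m-1)/(\beta\log(n\beta))$ belongs to the remainder when $\beta$ is fixed, but it tends to $m-1$ at the temperature of WBIC.
This happens in very simple models.

\begin{prop}
Let $q$ be the $N(0,1)$ density, let $p(\cdot|w)$ be the $N(w_1w_2,1)$ density, and let $\varphi$ be uniform on $[-1,1]^2$.
Then FC holds, and Eq.~\eqref{eq_published} fails for every $\beta>0$.
\end{prop}

\begin{proof}
With $\mu=w_1w_2$, we have $f=\mu^2/2-x\mu$, $K=\mu^2/2$, and $\E[f^2]=K^2+2K\le3K$.
Hence FC holds.
Since $\zeta(z)=2^{-z}(2z+1)^{-2}$, we have $\lambda=1/2$ and $m=2$.
Now apply Theorem~\ref{thm_main}.
\end{proof}

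In this example, the extra term can also be seen by hand.
The prior density of $\mu$ is $\frac12\log(1/|\mu|)$ on $[-1,1]$.
The tempered likelihood is proportional to $\gamma(\mu)=e^{-t(\mu-\bar X)^2/2}$, where $\bar X$ is the sample mean, and $K+K_n=\mu(\mu-\bar X)$.
The derivative of $\mu\log(1/|\mu|)\gamma(\mu)$ integrates to zero over $[-1,1]$.
Thus, for $1/\log n\le\beta\le B$,
\begin{align}
\frac t2\E_w^\beta[K+K_n]
=\frac12-\frac{\int_{-1}^1\gamma\,d\mu}{2\int_{-1}^1\log(1/|\mu|)\,\gamma\,d\mu}
=\frac12-\frac1{\log t+O_p(1)},
\end{align}
where the last step rescales $\mu$ by $\sqrt t$.
This agrees with $\lambda_t=\frac12-\frac1{\log t}$.

The same constant is missing from~\cite[Proposition~1 and Corollary~1]{Imai}.
It does not affect the estimator in~\cite[Theorem~3.2]{HKT}, whose stated remainder is $O(\sqrt{\log n})$.

\subsection{Existence of the Singular Fluctuation}

The statement of the main theorem presupposes the limit in Definition~\ref{def_nu}, whose existence is due to Watanabe~\cite{WatanabeEoS,WatanabeAIC}.
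Our lemmas recover this fact as well, so no stochastic result of singular learning theory has to be assumed.

\begin{prop}\label{prop_nu}
Under FC, $\nu_n(\beta)$ converges for every fixed $\beta>0$.
\end{prop}

\begin{proof}
For $\theta,b\in\ell^2$, put $Q_t(\theta,b)=\Var_\theta(h_b)$, so that $2\nu_n(\beta)=\E[Q_t(\theta_*,a(X_1))]$.
For $k=0,1,2$, write $\av{h_b^ke^{h_\theta}}_0=\sum_j\av{h_b^kh_\theta^j}_0/j!$.
Each term converges by Lemma~\ref{lem_poly}, and is bounded by $C\|b\|^k(2\|\theta\|)^j/\sqrt{j!}$ as in Lemma~\ref{lem_sum}.
Since $\av{e^{h_\theta}}_0\ge e^{-C\|\theta\|}$, the functions $Q_t$ converge pointwise.
Their derivatives are third cumulants and covariances, so by Lemma~\ref{lem_moment} they are Lipschitz on bounded sets, uniformly in $t$.

The central limit theorem holds for independent, identically distributed, square-integrable vectors in a separable Hilbert space~\cite[Chapter~10]{LT}.
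As $X_1$ contributes only $O_p(n^{-1/2})$ to $\xi_n$, the pair $(\theta_*,a(X_1))$ converges in law.
By the extended continuous mapping theorem, so does $Q_t(\theta_*,a(X_1))$.
This variable is at most $CR^4$ and $\E[R^6]\le C$, so its mean converges.
\end{proof}

\subsection{Relation to Earlier Work and Limitations}

Several of the ideas above have earlier sources.
Lemma~\ref{lem_factor} plays the role of Watanabe's standard form of the log-likelihood ratio~\cite{WatanabeBook}, but stays on the original parameter space.
Describing a model by generators of an ideal is a familiar device in the computation of RLCTs~\cite{Lin}.
For fixed $\beta$, Eqs.~\eqref{eq_sum}, \eqref{eq_diff}, and~\eqref{eq_bayes} are due to Watanabe~\cite{WatanabeEoS,WatanabeAIC}.
Step~2 follows his cumulant treatment of cross-validation~\cite{WatanabeAIC}; expansions of the Gibbs loss in the weight of one observation also appear in Iba and Yano~\cite{IbaYano} and Kariya~\cite{Kariya}.
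For product models such as the one above, Kariya also found a correction of order $(m-1)/\log n$ to $\E[V_n(1)]$.

The simplification comes from Lemmas~\ref{lem_poly} and~\ref{lem_sum}.
They give a deterministic inequality that is valid for all values of the data at once, so the only property of $\xi_n$ needed in Section~\ref{sec_proof} is a bound on its sixth moment.
That section uses no resolution charts, limiting process, renormalized posterior, or Gaussian integration by parts.
Resolution of singularities still underlies Theorem~\ref{thm_laplace}, as it underlies the continuation of $\zeta$ that defines $\lambda$.
The proof gives no rate for the remainder in Eq.~\eqref{eq_main}.

\section{Conclusion}\label{sec_conc}

We derived the equation linking WAIC and WBIC from the expansion of a Laplace integral and Taylor's theorem.
Under the original assumptions, the published equation holds when $m=1$, and it holds for every $m$ once the constant $m-1$ is added.

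\end{document}
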